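\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\no}[1]{{:}#1{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Number statistics above the ground state: the energy cost of squeezing harmonically trapped fermions in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $V_N(E)$ be the smallest variance of the number of particles in an interval, among all states of $N$ spinless fermions in a one-dimensional harmonic trap with excitation energy at most $E$ (in units of the level spacing). For a macroscopic interval whose endpoints lie strictly inside the gas, we determine $V_N(E)$ up to an error that vanishes for large $N$, for all $E\ll N/\ln^8N$. The answer is given parametrically by two single integrals. For $1\ll E\ll N/\ln^8N$ it reduces to $\pi^{-2}\ln\left(2\e\sqrt{\mu_a\mu_b}/(\pi E)\right)$, where $\mu_a$ and $\mu_b$ are the local Fermi energies at the endpoints. In this regime the length of the interval drops out, and so does the non-monotonic behavior of the ground state variance. We also show that the variance can be removed completely if and only if $E$ reaches a threshold $(\mu_a+\mu_b)/2+o(N)$. The results are proved for the continuum gas and a sharp interval, and the states may be mixed and arbitrarily correlated.
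\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The Pauli principle makes a cold Fermi gas much more regular than a classical one. The effect can be seen by counting, over many realizations, the atoms in a fixed part of a trapped cloud \cite{Mul10,San10}. In one dimension and at zero temperature, the variance of this count is only logarithmic in the number of atoms.

The simplest model consists of $N$ spinless fermions with Hamiltonian $H=\frac12\sum_{i=1}^N(-\partial_{x_i}^2+x_i^2)$. Its ground state $\Psi_0$ has energy $N^2/2$, and $|\Psi_0|^2$ is the eigenvalue density of the Gaussian Unitary Ensemble (GUE). The gas fills the region $|x|<\sqrt{2N}$. Marino, Majumdar, Schehr and Vivo \cite{Mar14,Mar16} used this correspondence to study the number $N_\I$ of fermions in $\I=[-L\sqrt N,L\sqrt N]$. For $0<L<\sqrt2$ they found that the ground state variance is
\begin{equation}
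\Var_0(N_\I)\approx\frac1{\pi^2}\ln\left(NL(2-L^2)^{3/2}\right). \label{mmsv}
\end{equation}
This extends the Dyson--Mehta law \cite{Dys63} to macroscopic intervals, and it has a maximum at $L^\star=1/\sqrt2$. The additive constant is now known \cite{Cha19}, and there are extensions to other traps and to interacting fermions \cite{Smi21}.

The ground state minimizes the energy, but it does not minimize the number variance. Two hard walls at the endpoints of $\I$ remove the fluctuations altogether, at a cost of order $N$. This suggests the following question. \emph{How small can the number variance be made with a given excitation energy $E$?} In particular, how much of Eq.~\eqref{mmsv} is forced on every state of low energy?

We have not found this question in the literature, but it has close relatives. Frank, Lewin, Lieb and Seiringer \cite{Fra11} bounded the energy needed to change the \emph{mean} density of a Fermi sea. B\'eny, Chubb, Farrelly and Osborne \cite{Ben18} argued that the energy needed to extract entanglement from a critical chain grows exponentially with the amount extracted.

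The closest calculations come from the Coulomb blockade of open quantum dots. Flensberg \cite{Fle93} and Matveev \cite{Mat95} treated a charging energy $\lambda(N_\I-n)^2$ by bosonization \cite{Mat65}, after linearizing the spectrum and introducing a cutoff. The same interaction appears in our problem through a Lagrange multiplier. Our answer has the form that bosonization predicts, which is that of the random phase approximation \cite{Saw57}. A linearized model, however, gives no inequality for the original gas, and its cutoff leaves the additive constant in the variance undetermined. Rigorous derivations of the random phase approximation, such as Refs.~\cite{Hai20,Ben21}, treat regular interactions in a mean-field scaling. Here the interaction is discontinuous, and its strength may exceed the level spacing by almost a factor $N$.

In this paper we solve the variational problem for $E\ll N/\ln^8N$, and we find the energy at which the minimal variance reaches zero. The results are stated in section \ref{summary}. Section \ref{method} treats the Hamiltonian with a charging energy, and section \ref{variance} deduces the minimal variance and its regimes. We conclude in section \ref{conclusions}. The estimates on Hermite functions are collected in Appendix \ref{app}.

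\section{Setting and summary of results}
\label{summary}

We fix $-\sqrt2<a<b<\sqrt2$ and take $\I=[x_a,x_b]$, with $x_a=a\sqrt N$ and $x_b=b\sqrt N$. We write $a=\sqrt2\cos\theta_a$ and $b=\sqrt2\cos\theta_b$, so that $0<\theta_b<\theta_a<\pi$. The local Fermi energies at the endpoints are
\begin{equation}
\mu_a=N-\frac{x_a^2}2=N\sin^2\theta_a,\qquad \mu_b=N\sin^2\theta_b .
\end{equation}
Throughout, $N$ is large, $\ell=\ln N$, and the constants implied by $\mathcal O$, $\lesssim$ and $\asymp$ depend only on $a$ and $b$.

Let $K=H-N^2/2$ be the excitation energy. We study
\begin{equation}
V_N(E)=\min\left\{\Var_\rho(N_\I)\ :\ \Tr(\rho K)\le E\right\},
\end{equation}
where $\rho$ ranges over all density matrices of $N$ fermions. The minimum exists because $N_\I$ is bounded and the admissible set is compact in trace norm. The value at $E=0$ is known:
\begin{equation}
\pi^2\Var_0(N_\I)=\ln\left(8Ng\sin\theta_a\sin\theta_b\right)+\gamma+1+o(1),\qquad
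g=\sqrt{\sin\theta_a\sin\theta_b}\;\frac{\sin\frac{\theta_a-\theta_b}2}{\sin\frac{\theta_a+\theta_b}2}, \label{var0}
\end{equation}
where $\gamma$ is Euler's constant. This is Eq.~(14) of Ref.~\cite{Smi21} at $\beta=2$. It follows rigorously from the Fisher--Hartwig asymptotics of Ref.~\cite{Cha19}, differentiated twice in the size of the jumps.

Our answer involves the function
\begin{equation}
D(\omega)=\frac2{\pi^2}\sum_{k\ge1}\frac{(\sin k\theta_a-\sin k\theta_b)^2}{k^2+\omega^2}. \label{D}
\end{equation}
It is elementary, since for $\theta\le\theta'$
\[
\frac2\pi\sum_{k\ge1}\frac{\sin k\theta\sin k\theta'}{k^2+\omega^2}=\frac{\sinh(\omega\theta)\sinh(\omega(\pi-\theta'))}{\omega\sinh(\omega\pi)} .
\]
In particular $D(\omega)\asymp1/(1+\omega)$, and $D(\omega)-1/(\pi\omega)$ is exponentially small for large $\omega$. For $\lambda\ge0$ we define
\begin{equation}
R(\lambda)=\frac1\pi\int_0^\infty\frac{2\lambda D^2}{1+2\lambda D}\,\dd\omega,\qquad
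\EE(\lambda)=\frac1{2\pi}\int_0^\infty\left[\ln(1+2\lambda D)-\frac{2\lambda D}{1+2\lambda D}\right]\dd\omega . \label{RE}
\end{equation}
Integrating and differentiating in $\lambda$ under the integral sign gives
\begin{equation}
\EE(\lambda)=\lambda R(\lambda)-\int_0^\lambda R(s)\,\dd s,\qquad \EE'(\lambda)=\lambda R'(\lambda),\qquad R'(\lambda)\asymp\frac1{1+\lambda}. \label{legendre}
\end{equation}
Thus $\EE$ increases from $0$ to $\infty$.

\medskip
\emph{Theorem 1 (minimal variance).} There is $c=c(a,b)>0$ such that, uniformly for $0\le E\le cN/\ln^8N$,
\begin{equation}
V_N(E)=\Var_0(N_\I)-R(\lambda)+\mathcal O\left(\left(\sqrt{E/N}+N^{-1/4}\right)\ln^4N\right),\qquad\text{where }\EE(\lambda)=E. \label{main}
\end{equation}
Within this error, the minimum is attained by a ground state of $H+\lambda'(N_\I-n)^2$ for suitable $\lambda'\ge0$ and $n$.

\medskip
\emph{Corollary (weak and logarithmic regimes).} If $N\to\infty$ first and then $E\to0$,
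\begin{equation}
\Var_0(N_\I)-V_N(E)\sim2\left(\frac E\pi\int_0^\infty D(\omega)^2\,\dd\omega\right)^{1/2}. \label{weak}
\end{equation}
If $E\to\infty$ and $E=o(N/\ln^8N)$, then
\begin{equation}
V_N(E)=\frac1{\pi^2}\ln\left(\frac{2\e}\pi\,\frac{\sqrt{\mu_a\mu_b}}E\right)+o(1). \label{loglaw}
\end{equation}

\medskip
\emph{Theorem 2 (complete suppression).} There is a threshold $E_\star=(\mu_a+\mu_b)/2+o(N)$ such that $V_N(E)=0$ if and only if $E\ge E_\star$.

\medskip
For the symmetric interval, $b=-a=L$ with $0<L<\sqrt2$ fixed, these results read
\begin{equation}
V_N(E)=\begin{cases}
\pi^{-2}\left[\ln\left(2NL(2-L^2)^{3/2}\right)+\gamma+1\right]+o(1), & E\ll1,\\[2pt]
\pi^{-2}\left[\ln\left(N(2-L^2)/(\pi E)\right)+1\right]+o(1), & 1\ll E\ll N/\ln^8N,\\[2pt]
0, & E\ge E_\star\sim N(2-L^2)/2.
\end{cases}
\end{equation}
The logarithmic growth in Eq.~\eqref{mmsv} is therefore robust. An energy $N^s$, with $0<s<1$, removes at most a fraction $s$ of it. The maximum at $L^\star$ is not robust, since the second line decreases with $L$. That line depends only on $E/E_\star$, the ratio of the available energy to the cost of two walls.

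The lower bounds can also be read as statements about random matrices. Let $u$ be a smooth, positive, symmetric probability density with respect to the GUE law $|\Psi_0|^2$. The state $\sqrt u\,\Psi_0$ has excitation energy $\frac18\int|\nabla\ln u|^2u\,|\Psi_0|^2$. Theorem 1 thus bounds the number variance of a point process from below in terms of its Fisher information relative to the GUE.

\section{The Fermi gas with a charging energy}
\label{method}

\subsection{The variational problem}

For $\lambda>0$ let
\begin{equation}
f(\lambda)=\min_\rho\left[\Tr(\rho K)+\lambda\Var_\rho(N_\I)\right]=\min_{n\in\mathbb R}\ \inf\operatorname{spec}\left[K+\lambda(N_\I-n)^2\right]. \label{f}
\end{equation}
We may restrict $n$ to $[0,N]$, and $K$ has compact resolvent. Hence the minimum is attained at some $n$ and some normalized ground state $\Psi$. We fix any such pair and set
\[
F=N_\I-n,\qquad \HH=K+\lambda F^2-f(\lambda),\qquad v(\lambda)=\|F\Psi\|^2 .
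\]
Then $\HH\ge0$ and $\HH\Psi=0$. Optimality of $n$ gives $\langle\Psi,F\Psi\rangle=0$, so $v(\lambda)$ is the number variance in $\Psi$. Comparison with $\Psi_0$ gives
\begin{equation}
\|K^{1/2}\Psi\|^2+\lambda v(\lambda)=f(\lambda)\le\lambda\Var_0(N_\I)\lesssim\lambda\ell . \label{apriori}
\end{equation}
The aim of this section is to prove that, for $0<\lambda\le N/\ell^2$,
\begin{equation}
v(\lambda)=\Var_0(N_\I)-R(\lambda)+\mathcal O(\eta_\lambda),\qquad \eta_\lambda=\ell^4\left(\sqrt{\lambda/N}+N^{-1/4}\right). \label{vlambda}
\end{equation}

We work with the response function
\begin{equation}
G(\omega)=\left\langle F\Psi,\frac{2\HH}{\HH^2+\omega^2}F\Psi\right\rangle,\qquad\omega>0 .
\end{equation}
Its behavior at very low and very high frequencies can be bounded directly.

\emph{Low frequencies.} Since $n$ is optimal, $\HH-2\lambda sF+\lambda s^2\ge0$ for every real $s$. Test this on $\Psi+s\Phi$. The coefficient of $s^2$ gives
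\[
\langle\Phi,\HH\Phi\rangle-4\lambda\Re\langle\Phi,F\Psi\rangle+\lambda\ge0 .
\]
Choosing $\Phi=2\lambda(\HH+t)^{-1}F\Psi$, we get $\langle F\Psi,(\HH+t)^{-1}F\Psi\rangle\le1/(4\lambda)$ for all $t>0$. So $F\Psi$ is orthogonal to the kernel of $\HH$, and the spectral theorem yields
\begin{equation}
0\le G(\omega)\le\frac1{2\lambda},\qquad v(\lambda)=\frac1\pi\int_0^\infty G(\omega)\,\dd\omega . \label{low}
\end{equation}

\emph{High frequencies.} Let $\chi$ be the indicator function of $\I$. Let $\tilde\chi$ be obtained from $\chi$ by replacing each jump with a linear piece of width $N^{-4}$, and put $\tilde F=\sum_i\tilde\chi(x_i)-n$. Since $\HH\Psi=0$, an integration by parts gives
\[
\langle\tilde F\Psi,\HH\tilde F\Psi\rangle=\frac12\int|\nabla\tilde F|^2|\Psi|^2\le N^9 .
\]
The kinetic energy of $\Psi$ is $\mathcal O(N^2)$ by Eq.~\eqref{apriori}. Its one-particle density $\varrho$ therefore satisfies $\|\varrho\|_\infty\le\int|\varrho'|\lesssim N^{3/2}$. It follows that $\|(F-\tilde F)\Psi\|^2\le N\int(\chi-\tilde\chi)^2\varrho\lesssim N^{-3/2}$. With $\Omega=N^{10}$, we conclude that
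\begin{equation}
\frac1\pi\int_\Omega^\infty G\,\dd\omega=\left\langle F\Psi,\frac2\pi\arctan\left(\frac\HH\Omega\right)F\Psi\right\rangle
\le2\|(F-\tilde F)\Psi\|^2+\frac2\Omega\langle\tilde F\Psi,\HH\tilde F\Psi\rangle\lesssim\frac1N . \label{high}
\end{equation}
This last argument also applies at $\lambda=0$, with $\Psi=\Psi_0$.

\subsection{Equation of motion}

Let $h=\frac12(-\partial_x^2+x^2)$, with real normalized eigenfunctions $\phi_j$ and eigenvalues $j+\frac12$. Let $P$ project on the levels $j<N$, and let $Q=1-P$. For a bounded one-particle operator $X$ we write
\[
X_{jl}=\langle\phi_j,X\phi_l\rangle,\qquad \widehat X=\sum_{i=1}^NX^{(i)},\qquad \no X=\widehat X-\Tr(PX),
\]
where $X^{(i)}$ acts on the $i$th particle. In particular $N_\I=\widehat\chi$. For $\omega>0$ define
\begin{equation}
\alpha=\ii\int_0^\infty\e^{-\omega t}\e^{-\ii th}\chi\,\e^{\ii th}\,\dd t,\qquad \alpha_{jl}=\frac{\chi_{jl}}{j-l-\ii\omega},\qquad C=[\chi,\alpha]. \label{alpha}
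\end{equation}
Then $\alpha^*=-\alpha$, $\|\alpha\|\le1/\omega$ and $C^*=C$. The commutator $[h,\alpha]=\chi+\ii\omega\alpha$ is bounded, so $\widehat\alpha$ preserves the domain of $K$. Moreover,
\begin{equation}
D_N(\omega):=\Tr(PC)=\sum_{l<N\le j}\chi_{jl}^2\,\frac{2(j-l)}{(j-l)^2+\omega^2} \label{DN}
\end{equation}
is the response function at $\lambda=0$. It satisfies $\frac1\pi\int_0^\infty D_N\,\dd\omega=\sum_{l<N\le j}\chi_{jl}^2=\Var_0(N_\I)$ and $D_N(\omega)\lesssim\ell/\omega$.

We have $[\HH,\widehat\alpha]=F+n+\ii\omega\widehat\alpha+\lambda\{F,\widehat C\}$, where the braces denote the anticommutator. Applying this to $\Psi$ gives
\[
(\HH-\ii\omega)\widehat\alpha\Psi=(1+2\lambda D_N)F\Psi+n\Psi+\lambda\{F,\no C\}\Psi .
\]
Take the scalar product with $\Xi=(\HH+\ii\omega)^{-1}F\Psi$, which is orthogonal to $\Psi$, and keep twice the real part. We have $2\Re\langle\Xi,F\Psi\rangle=G$ and $2\Re\langle F\Psi,\widehat\alpha\Psi\rangle=\langle\Psi,\widehat C\Psi\rangle$. This gives the exact identity
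\begin{equation}
(1+2\lambda D_N)\,G-D_N=\langle\Psi,\no C\Psi\rangle-2\lambda\Re\langle\Xi,\{F,\no C\}\Psi\rangle . \label{dyson}
\end{equation}
The random phase approximation consists in dropping the right-hand side. We now bound it.

\subsection{Bound on the remainder}

Let $c_j$ annihilate a fermion in level $j$, and put $\varepsilon_j=|j-N+\frac12|$. On states with $N$ particles,
\[
K=\sum_{j\ge N}\varepsilon_jc_j^*c_j+\sum_{j<N}\varepsilon_jc_jc_j^* .
\]
We measure one-particle operators by
\begin{equation}
\kappa(X)=\sum_{j\ge0}\frac{\|X\phi_j\|^2}{\varepsilon_j}.
\end{equation}
The anticommutation relations give
\[
\no{XQ}=\sum_{j\ge N}c^*(X\phi_j)\,c_j,\qquad \no{PX^*}=-\sum_{j<N}c(X\phi_j)\,c_j^*,
\]
and $\|c(\phi)\|=\|\phi\|$. The Cauchy--Schwarz inequality then yields kinetic energy bounds of the type used in Ref.~\cite{Hai20}:
\begin{equation}
\|\no{XQ}\,\psi\|\le\kappa(X)^{1/2}\|K^{1/2}\psi\|,\qquad \|\no{PX^*}\,\psi\|\le\kappa(X)^{1/2}\|K^{1/2}\psi\| . \label{kin}
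\end{equation}
Since $\no X=\no{XQ}+(\no{PX^*})^*$, it follows that
\begin{equation}
|\langle\psi',\no X\psi\rangle|\le\kappa(X)^{1/2}\left(\|\psi'\|\,\|K^{1/2}\psi\|+\|K^{1/2}\psi'\|\,\|\psi\|\right). \label{form}
\end{equation}

The bounds \eqref{kin} do not control the part of $\no C$ that creates particle-hole pairs. We therefore move that part to the left of $F$. Write
\[
\no C=Y+Y^*,\qquad Y=\tfrac12\left(\no{CQ}+\no{PC}\right),\qquad Y-Y^*=\no J,\qquad J=PCQ-QCP .
\]
Since $J^*=-J$, we obtain
\[
\{F,\no C\}=2FY+2Y^*F+[\no J,F]=2FY+2Y^*F-\no{\chi J}-(\no{\chi J})^*+\text{constant}.
\]
The constant does not contribute between the orthogonal vectors $\Xi$ and $\Psi$. Also $\|\chi J\phi_j\|\le\|C\phi_j\|$, so $\kappa(\chi J)\le\kappa(C)$. Equations \eqref{kin} and \eqref{form} now give
\begin{equation}
|\langle\Xi,\{F,\no C\}\Psi\rangle|\le2\kappa(C)^{1/2}\left[(\|F\Xi\|+\|\Xi\|)\,\|K^{1/2}\Psi\|+\|K^{1/2}\Xi\|\,(\|F\Psi\|+1)\right].
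\end{equation}
The factors involving $\Psi$ are bounded by Eq.~\eqref{apriori}. For those involving $\Xi$, the spectral theorem gives $\|\Xi\|^2\le v/\omega^2$ and
\[
\|K^{1/2}\Xi\|^2+\lambda\|F\Xi\|^2=\langle\Xi,\HH\Xi\rangle+f(\lambda)\|\Xi\|^2\lesssim\frac\ell\omega+\frac{\lambda\ell^2}{\omega^2}.
\]
We insert these bounds in Eq.~\eqref{dyson}, and use Eq.~\eqref{form} for its first term. The result is
\begin{equation}
\left|(1+2\lambda D_N)\,G-D_N\right|\lesssim\sqrt{\kappa(C)\lambda\ell}\,\left(1+\frac{\lambda\ell}\omega\right). \label{remainder}
\end{equation}

\subsection{Calculation of the variance $v(\lambda)$}

Only one-particle quantities remain to be estimated. In Appendix \ref{app} we prove that
\begin{align}
|D_N(\omega)-D(\omega)|&\lesssim\min\left(N^{-1/2},\ \frac\ell{\omega^2}+\frac\ell N\right), &&\omega>0, \label{inputD}\\
\kappa(C)&\lesssim\frac{\ell^3}{N\omega^2}, &&0<\omega\le\Omega . \label{inputC}
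\end{align}
Equation \eqref{inputD} implies $D_N(\omega)\gtrsim1/(1+\omega)$ for $\omega\le N/\ell^2$. Treating $\omega\le\lambda$ and $\omega>\lambda$ separately, we get
\[
\frac{1+\lambda/\omega}{1+2\lambda D_N}\lesssim1+\frac{\min(\lambda,1)}\omega .
\]
Equations \eqref{remainder} and \eqref{inputC} thus give, for $\omega\le\Omega$,
\[
\left|G-\frac{D_N}{1+2\lambda D_N}\right|\lesssim\ell^3\sqrt{\frac\lambda N}\left(\frac1\omega+\frac{\min(\lambda,1)}{\omega^2}\right).
\]
The integral of the right-hand side over $[\lambda N^{-1/4},\Omega]$ is $\mathcal O(\eta_\lambda)$. Below this range, both terms on the left are at most $1/(2\lambda)$, and they contribute $\mathcal O(N^{-1/4})$. Above it they contribute $\mathcal O(1/N)$, by Eq.~\eqref{high}. From Eq.~\eqref{low} we obtain
\begin{equation}
v(\lambda)=\Var_0(N_\I)-\frac1\pi\int_0^\infty\frac{2\lambda D_N^2}{1+2\lambda D_N}\,\dd\omega+\mathcal O(\eta_\lambda).
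\end{equation}

It remains to replace $D_N$ by $D$. The derivative of $x\mapsto2\lambda x^2/(1+2\lambda x)$ is at most $\min(1,4\lambda x)$, and both $D_N$ and $D$ are $\mathcal O(\ell/\omega)$. By Eq.~\eqref{inputD}, the replacement costs at most a constant times
\[
\int_0^{N^{1/4}}\frac{\dd\omega}{\sqrt N}+\int_{N^{1/4}}^N\left(\frac\ell{\omega^2}+\frac{\lambda\ell^2}{N\omega}\right)\dd\omega+\int_N^\infty\frac{\lambda\ell^2}{\omega^2}\,\dd\omega\lesssim\frac\ell{N^{1/4}}+\frac{\lambda\ell^3}N\lesssim\eta_\lambda .
\]
This proves Eq.~\eqref{vlambda}.

\section{Minimal number variance}
\label{variance}

\subsection{Calculation of $V_N(E)$}

By Eq.~\eqref{f}, $f$ is concave and $v(\lambda)$ is a supergradient of $f$ at $\lambda$. Also $f(0^+)=0$, so $f(\lambda)=\int_0^\lambda v(s)\,\dd s$. Equations \eqref{vlambda} and \eqref{legendre} then give
\begin{align}
f(\lambda)&=\EE(\lambda)+\lambda\left[\Var_0(N_\I)-R(\lambda)+\mathcal O(\eta_\lambda)\right], \label{fresult}\\
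\langle\Psi,K\Psi\rangle&=f(\lambda)-\lambda v(\lambda)=\EE(\lambda)+\mathcal O(\lambda\eta_\lambda). \label{energy}
\end{align}
Theorem 1 is trivial at $E=0$. Let $E>0$ be in its range, and let $\EE(\lambda)=E$. By Eq.~\eqref{legendre}, $\lambda\lesssim1+E$. Hence $\lambda\le N/\ell^2$, and $\eta_\lambda$ is bounded by the error term in Eq.~\eqref{main}.

\emph{Lower bound.} A state of energy at most $E$ has variance at least $(f(\lambda)-E)/\lambda$. By Eq.~\eqref{fresult}, this equals $\Var_0(N_\I)-R(\lambda)+\mathcal O(\eta_\lambda)$.

\emph{Upper bound.} Let $\lambda'=\max\{0,\lambda-B(1+\lambda)\eta_\lambda\}$, where $B$ is a large constant. We take $c$ small enough that $B\eta_\lambda\le1/2$. Then $1+\lambda'\ge(1+\lambda)/2$, and Eq.~\eqref{legendre} gives $R(\lambda)-R(\lambda')\lesssim B\eta_\lambda$. If $\lambda'=0$, the state $\Psi_0$ gives the required bound. If $\lambda'>0$, then
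\[
\EE(\lambda)-\EE(\lambda')\gtrsim(\lambda-\lambda')\frac{\lambda'}{1+\lambda}=B\lambda'\eta_\lambda .
\]
For $B$ large, Eq.~\eqref{energy} shows that the minimizer at $\lambda'$ has energy at most $E$. By Eq.~\eqref{vlambda}, its variance is $\Var_0(N_\I)-R(\lambda)+\mathcal O(\eta_\lambda)$. This proves Theorem 1.

\subsection{Weak squeezing regime}

As $\lambda\to0$, dominated convergence in Eq.~\eqref{RE} gives $R\sim(2\lambda/\pi)\int D^2\,\dd\omega$ and $\EE\sim(\lambda^2/\pi)\int D^2\,\dd\omega$. Eliminating $\lambda$ gives Eq.~\eqref{weak}.

\subsection{Logarithmic regime}

For large $\lambda$ we write the integrand of $R$ as $D-D/(1+2\lambda D)$ and integrate both terms up to a large frequency $W$. The first term gives
\[
\pi\int_0^WD\,\dd\omega=\sum_{k\ge1}\frac{(\sin k\theta_a-\sin k\theta_b)^2}k\,w(k/W),\qquad w(x)=\frac2\pi\arctan\frac1x .
\]
The numerator equals
\[
1-\tfrac12\cos2k\theta_a-\tfrac12\cos2k\theta_b-\cos k(\theta_a-\theta_b)+\cos k(\theta_a+\theta_b).
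\]
Since $w(x)+w(1/x)=1$, we have $\int_0^\infty[w(x)-\mathbf 1_{x\le1}]\,\dd x/x=0$. The constant term therefore contributes $\ln W+\gamma+o(1)$. The weights are monotone in $k$, so in the other terms we may let $W\to\infty$ and use $\sum_k\cos(k\theta)/k=-\ln|2\sin(\theta/2)|$. Thus
\begin{equation}
\pi\int_0^WD\,\dd\omega=\ln(2gW)+\gamma+o(1).
\end{equation}

In the second term we replace $D$ by $1/(\pi\omega)$. The integrand changes by at most $\min\{1/(2\lambda),|D-1/(\pi\omega)|\}$, whose integral tends to zero as $\lambda\to\infty$. What remains is $\pi\int_0^W\dd\omega/(\pi\omega+2\lambda)=\ln(1+\pi W/(2\lambda))$. Letting $W\to\infty$, we find
\begin{equation}
\pi^2R(\lambda)=\ln\frac{4g\lambda}\pi+\gamma+o(1),\qquad \EE(\lambda)\sim\frac\lambda{\pi^2}.
\end{equation}
The second relation follows from the first by Eq.~\eqref{legendre}. When we subtract $R$ from Eq.~\eqref{var0}, both the geometric factor $g$ and Euler's constant cancel. This leaves Eq.~\eqref{loglaw}.

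\subsection{Complete suppression}

Let $h_D$ be the operator $h$ with Dirichlet conditions at $x_a$ and $x_b$, and let $e_0\le e_1\le\cdots$ be its eigenvalues. Since $h_D$ commutes with $\chi$, its eigenfunctions can be chosen to live inside or outside $\I$. The Slater determinant of the lowest $N$ of them has zero variance, and its excitation energy is
\[
E_\star=\sum_{j<N}\left(e_j-j-\tfrac12\right).
\]
Conversely, a state of zero variance and finite energy is a mixture of $H^1$ wave functions, each supported on a level set of $N_\I$. The value of $N_\I$ changes when a particle crosses an endpoint. These functions therefore vanish on the hyperplanes $x_i=x_a$ and $x_i=x_b$, and their excitation energy is at least $E_\star$.

To evaluate $E_\star$, let $\xi(y)$ be the number of eigenvalues of $h$ below $y$ minus the same number for $h_D$. The min-max principle gives $j+\frac12\le e_j\le j+\frac52$. Hence $0\le\xi\le2$ and $E_\star=\int_0^N\xi(y)\,\dd y+\mathcal O(1)$.

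By the Feynman--Kac formula, $\Tr(\e^{-th}-\e^{-th_D})$ is the total weight of the Brownian loops of duration $t$ that hit $x_a$ or $x_b$. By the reflection principle, the free weight of the loops that hit $x_a$ is
\[
\int(2\pi t)^{-1/2}\e^{-2(x-x_a)^2/t}\,\dd x=\frac12 .
\]
For $t=s/N$ these loops have size $\mathcal O(N^{-1/2})$. Their potential factor tends to $\e^{-sa^2/2}$, and the weight of those that also hit $x_b$ tends to zero. Therefore, for every $s>0$,
\[
s\int_0^\infty\e^{-sy}\xi(Ny)\,\dd y=\Tr\left(\e^{-sh/N}-\e^{-sh_D/N}\right)\longrightarrow\tfrac12\e^{-sa^2/2}+\tfrac12\e^{-sb^2/2}.
\]
By the continuity theorem for Laplace transforms, $\xi(Ny)$ converges weakly to $\frac12\mathbf 1_{y>a^2/2}+\frac12\mathbf 1_{y>b^2/2}$. Integrating over $[0,1]$ proves Theorem 2.

\section{Conclusions}
\label{conclusions}

We have found the least number variance compatible with an excitation energy $E\ll N/\ln^8N$, for a macroscopic bulk interval of the harmonically trapped Fermi gas. For $E$ of order one, the answer depends on the whole geometry through $D(\omega)$. For $E\gg1$, only the Fermi energies at the endpoints matter, and reaching a variance $V$ costs
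\[
E\sim\frac{2\e}\pi\sqrt{\mu_a\mu_b}\;\e^{-\pi^2V}.
\]

Our estimates do not determine $V_N(E)$ in the window $cN/\ln^8N<E<E_\star$. There we only know, by monotonicity, that $0<V_N(E)\lesssim\ln\ln N$. We expect Eq.~\eqref{loglaw} to hold for all $1\ll E\ll N$ and for other smooth traps, but we have not proved this. Intervals that end near the edge of the gas remain open, as do the interacting gases that correspond to the ensembles with $\beta\ne2$.

\appendix

\section{Asymptotic analysis of the overlap matrix}
\label{app}

\subsection{Matrix elements}

Let $m=\lfloor c_0N\rfloor$, with $c_0=c_0(a,b)>0$ small, and let $W_p=\{j:|j-N|\le pm\}$. For $x\in\I$ and complex $z$ with $|z-N|\le5m$, define
\[
S(z,x)=\int_0^x\sqrt{2z+1-y^2}\,\dd y-\frac{\pi z}2,\qquad\text{so that}\qquad\partial_zS=-\arccos\frac x{\sqrt{2z+1}} .
\]
Put $p_j=\sqrt{2j+1-x^2}$. Uniformly for $j\in W_4$ and $x\in\I$,
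\begin{equation}
\phi_j(x)=\sqrt{\frac2{\pi p_j}}\left[\cos S(j,x)+\mathcal O(N^{-1})\right],\qquad
\phi_j'(x)=-\sqrt{\frac{2p_j}\pi}\left[\sin S(j,x)+\mathcal O(N^{-1})\right]. \label{PR}
\end{equation}
The first formula is the Plancherel--Rotach asymptotics (Ref.~\cite{Sze75}, Theorem 8.22.9). The second follows from it and from $\phi_j'=x\phi_j-\sqrt{2j+2}\,\phi_{j+1}$. The Schr\"odinger equation gives
\begin{equation}
2(j-l)\chi_{jl}=\left[\phi_j\phi_l'-\phi_j'\phi_l\right]_{x_a}^{x_b}. \label{wronskian}
\end{equation}
Hence, for $j,l\in W_4$,
\begin{equation}
\chi_{jl}=X(j,l)+\mathcal O(N^{-1}),\qquad
X(z,z')=\frac{\left[\sin\left(S(z,x)-S(z',x)\right)\right]_{x=x_a}^{x=x_b}}{\pi(z-z')}=\sum_{r=1}^4\frac{s_r\,\e^{\ii(T_r(z)-T_r(z'))}}{2\pi\ii(z-z')} . \label{X}
\end{equation}
Here the four phases $T_r$ are $\pm S(\cdot,x_a)$ and $\pm S(\cdot,x_b)$, and $s_r=\pm1$. The function $X$ is analytic, also at $z=z'$. For $j=l$, Eq.~\eqref{X} follows by integrating the square of Eq.~\eqref{PR}; the oscillating part is $\mathcal O(1/N)$ after an integration by parts. In particular $|\chi_{jl}|\lesssim1/(1+|j-l|)$ on $W_4$.

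The numbers $\pm\theta_a$ and $\pm\theta_b$ are distinct and lie in $(-\pi,\pi)$. Set $\Theta_{rr'}=T_{r'}-T_r$. If $c_0$ is small, there are $c_1>0$ and signs $\tau_{rr'}=-\tau_{r'r}$ such that
\begin{equation}
c_1\le\tau_{rr'}\Re\Theta_{rr'}'(z)\le2\pi-c_1,\qquad|\Theta_{rr'}''(z)|\lesssim\frac1N\qquad(r\ne r',\ |z-N|\le5m). \label{phases}
\end{equation}
We put $\tau_{rr}=0$.

We also need a bound far from the diagonal. A unit vector $\phi$ in the span of $\phi_0,\dots,\phi_M$ has $\|\phi'\|\lesssim M^{1/2}$ and $\|\phi''\|\lesssim M$. We apply the inequality $\|\phi\|_\infty^2\le\|\phi\|\|\phi'\|$ to $\phi$ and to $\phi'$, and optimize over $\phi$. This gives
\[
\sum_{j\le M}\phi_j(x)^2\lesssim M^{1/2},\qquad\sum_{j\le M}\phi_j'(x)^2\lesssim M^{3/2}.
\]
With Eqs.~\eqref{PR} and \eqref{wronskian}, we obtain for $l\in W_4$
\begin{equation}
\sum_{j:\,|j-l|>m}\chi_{jl}^2\lesssim\sum_{M=N,2N,4N,\dots}\frac{N^{1/2}M^{1/2}+N^{-1/2}M^{3/2}}{M^2}\lesssim\frac1N . \label{far}
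\end{equation}

\subsection{The response function}

Let $\sigma_k$ be the sum of $k^2\chi_{jl}^2$ over the pairs $l<N\le j$ with $j-l=k$. Then
\[
D_N(\omega)=\sum_{k\ge1}\frac{2\sigma_k}{k(k^2+\omega^2)} .
\]
The terms with $k>m$ contribute at most $2\Var_0(N_\I)/m\lesssim\ell/N$. For $k\le m$, Eq.~\eqref{X} gives
\[
\frac{\sigma_k}k=\frac{(\sin k\theta_a-\sin k\theta_b)^2}{\pi^2}+\mathcal O\left(\min(1,k^2/N)\right).
\]
Summing over $k$ yields $|D_N-D|\lesssim N^{-1/2}$.

For the other bound in Eq.~\eqref{inputD} we may assume $\omega\ge1$. For the pairs with $k\le M\le m$, Eq.~\eqref{X} gives
\[
\pi^2k^2\chi_{jl}^2=1+\frac14\sum_{r\ne r'}s_rs_{r'}\,\e^{\ii(\Theta_{rr'}(j)-\Theta_{rr'}(l))}+\mathcal O(M/N).
\]
For $N\le j\le N+M$ and $\Theta=\Theta_{rr'}$,
\[
\e^{\ii\Theta(j+1)}-\e^{\ii\Theta(j)}=\left(\e^{\ii\Theta'(N)}-1\right)\e^{\ii\Theta(j)}+\mathcal O(M/N).
\]
By telescoping and Eq.~\eqref{phases}, any sum of $\e^{\ii\Theta(j)}$ over consecutive such $j$ is $\mathcal O(1+M^2/N)$. There are $M$ values of $l$, so
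\[
\sum_{k\le M}\left(\sigma_k-\frac k{\pi^2}\right)=\mathcal O\left(M+\frac{M^3}N\right).
\]
Summation by parts now gives
\[
D_N(\omega)=\frac2{\pi^2}\sum_{k\le m}\frac1{k^2+\omega^2}+\mathcal O\left(\frac\ell N+\sum_{k\le m}\frac{k+k^3/N}{k^2(k^2+\omega^2)}\right)=\frac1{\pi\omega}+\mathcal O\left(\frac\ell{\omega^2}+\frac\ell N\right).
\]
Since $D-1/(\pi\omega)$ is exponentially small, Eq.~\eqref{inputD} follows.

\subsection{The commutator}

We treat separately the matrix elements of $C$ with two, one and no indices near the Fermi level.

\emph{Both levels near the Fermi level.} We claim that
\begin{equation}
|C_{jl}|\lesssim\frac\ell{N\omega},\qquad j,l\in W_3 . \label{near}
\end{equation}
By Eq.~\eqref{alpha},
\[
C_{jl}=\sum_k\chi_{jk}\chi_{kl}\,q(k),\qquad q(z)=\frac1{z-z_+}+\frac1{z-z_-},\qquad z_+=l+\ii\omega,\quad z_-=j-\ii\omega .
\]
We have $|q(k)|\le2/\omega$. By Eq.~\eqref{far}, the terms with $k\notin W_4$ contribute $\mathcal O(1/(N\omega))$. If $\omega>m$, the bound $|q(k)|\le(|k-j|+|k-l|)/\omega^2$ shows that the other terms contribute $\mathcal O(\ell/\omega^2)$, which proves the claim.

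Let now $\omega\le m$. Replacing $\chi$ by $X$ costs $\mathcal O(\ell/(N\omega))$, so it suffices to bound
\[
\Sigma=\sum_{k\in W_4}X(j,k)X(k,l)\,q(k).
\]
We do this by residues. Define
\begin{gather*}
U_{rr'}(z)=\e^{\ii(T_r(j)+\Theta_{rr'}(z)-T_{r'}(l))},\qquad \Lambda_{rr'}(z)=\pi\cot\pi z-\ii\pi\tau_{rr'},\\
\tilde q(z)=\frac{q(z)}{(j-z)(z-l)}=\frac1{\ii\omega(j-l-\ii\omega)}\left[\frac1{z-z_+}+\frac1{z-z_-}-\frac1{z-l}-\frac1{z-j}\right].
\end{gather*}
By Eq.~\eqref{X}, $\sum_{r,r'}s_rs_{r'}U_{rr'}\tilde q=-4\pi^2X(j,z)X(z,l)q(z)$. For $r\ne r'$, Eq.~\eqref{phases} gives
\begin{equation}
|\Lambda_{rr'}(z)U_{rr'}(z)|\lesssim\e^{-c_1|\Im z|}\left(1+\frac1{\operatorname{dist}(z,\mathbb Z)}\right), \label{decay}
\end{equation}
while $|U_{rr}|=1$. We integrate $\sum_{r,r'}s_rs_{r'}\Lambda_{rr'}U_{rr'}\tilde q$ around the rectangle $|\Re z-N|\le4m+\frac12$, $|\Im z|\le2m$. On its boundary $\tilde q=\mathcal O(N^{-3})$, so the integral is $\mathcal O(N^{-2})$. The residues are of three kinds.

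\begin{itemize}
\item The cotangent terms have residues at the integers, and these add up to $-4\pi^2\Sigma$.

\item The terms with $\tau_{rr'}$ have poles at $j$ and $l$. Put $u_r=\e^{\ii(T_r(j)-T_r(l))}$, so that $U_{rr'}(l)=u_r$ and $U_{rr'}(j)=u_{r'}$. These residues add up to a multiple of $\sum s_rs_{r'}\tau_{rr'}(u_r+u_{r'})$, which vanishes by antisymmetry.

\item We pair the term $(r,r')$ at $z_+$ with the term $(r',r)$ at $z_-$. Since $\Lambda_{r'r}(z_-)=-\Lambda_{rr'}(z_+)$, their residues add up to
\[
\frac{s_rs_{r'}u_r\Lambda_{rr'}(z_+)}{\ii\omega(j-l-\ii\omega)}\left[\exp\left(-\int_0^\omega\Theta_{rr'}'(l+\ii y)\,\dd y\right)-\exp\left(-\int_0^\omega\Theta_{rr'}'(j-\ii y)\,\dd y\right)\right].
\]
This vanishes for $r=r'$. Otherwise the two exponents differ by $\mathcal O(\omega(|j-l|+\omega)/N)$. By Eq.~\eqref{decay}, each exponential times $\Lambda_{rr'}(z_+)$ is $\mathcal O(1/\omega)$. The whole expression is therefore $\mathcal O(1/(N\omega))$.
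\end{itemize}
Thus $\Sigma=\mathcal O(1/(N\omega))$, and Eq.~\eqref{near} holds.

\emph{One level near the Fermi level.} Let $\Pi_p$ project on the levels in $W_p$, and let $l\in W_1$. Then
\[
\|(1-\Pi_3)\chi\alpha\phi_l\|\le\|(1-\Pi_2)\alpha\phi_l\|+\sum_{k\in W_2}|\alpha_{kl}|\,\|(1-\Pi_3)\chi\phi_k\|\lesssim\frac\ell{\omega\sqrt N}.
\]
Here we used $|\alpha_{kl}|\le|\chi_{kl}|/\omega$ and Eq.~\eqref{far}. The same decomposition, together with $\|\alpha\|\le1/\omega$, gives the same bound for $\alpha\chi$. Combining this with Eq.~\eqref{near}, we obtain
\begin{equation}
\|C\phi_l\|^2\lesssim\frac{\ell^2}{N\omega^2},\qquad l\in W_1 . \label{column}
\end{equation}

\emph{The remaining levels.} By Mehler's formula, the kernel of $\chi_t=\e^{-\ii th}\chi\,\e^{\ii th}$ has modulus
\[
\frac1{2\pi|\sin t|}\left|\int_\I\e^{-\ii s(x-y)/\sin t}\,\dd s\right|\le\min\left(\frac{|\I|}{2\pi|\sin t|},\frac1{\pi|x-y|}\right).
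\]
Integrating its square over $x\in\I$ and $y\notin\I$ bounds the Hilbert--Schmidt norm of the commutator:
\[
\|[\chi,\chi_t]\|_{\rm HS}^2\lesssim\ln\left(2+\frac N{|\sin t|}\right).
\]
By Eq.~\eqref{alpha}, it follows that $\|C\|_{\rm HS}^2\lesssim\ell/\omega^2$ for $\omega\le N^{10}$.

Finally, $\sum_{l\in W_1}1/\varepsilon_l\lesssim\ell$, and $\varepsilon_l\ge m$ outside $W_1$. Equation \eqref{column} then gives
\[
\kappa(C)\lesssim\frac{\ell^3}{N\omega^2}+\frac{\|C\|_{\rm HS}^2}m\lesssim\frac{\ell^3}{N\omega^2},
\]
which is Eq.~\eqref{inputC}.

\end{document}
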